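# Proportional Fairness Attains the Sharp $1-1/n$ Threshold for Nash Equilibria in Markov Games with Fair Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair multi-agent reinforcement learning trains agents on a shared welfare objective. Its convergence guarantees do not say whether a self-interested agent would keep to the learned policy. We show that, in an $n$-agent Markov game with nonnegative rewards, an equilibrium of the proportional-fair objective lets no agent multiply its own utility by more than $n$. No other $\alpha$-fair objective gives a finite factor. A monotone sequential update finds a stationary policy with factor $n+\varepsilon$, hence a $(1-1/n+\varepsilon)$-Nash equilibrium, in polynomial time. This covers ordinary Markov games and games in which each agent aggregates several returns fairly. Our main theorem shows that the guarantee is optimal among all efficient algorithms. For every $n\ge2$ and max-min utilities, both factor $n-\varepsilon$ and additive error $1-1/n-\varepsilon$ are PPAD-hard, even with two actions per agent and a constant discount factor. In ordinary Markov games, every factor below $n$ can force some agent's return to nearly zero, and every factor below $n/2$ is PPAD-hard.

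## 1 Introduction

Cooperation lasts only if the participants have little to gain by abandoning it. This motivates the fair objectives of Xu, Lemlouma, Bonnin and Braud [1, 2], who extend heterogeneous-agent trust region learning [3] to $\alpha$-fair welfare. They obtain monotonic improvement and convergence to equilibria of the *shared* objective. Two questions remain. How much can an agent gain by deviating from such an equilibrium in its *own* interest? Can another efficient method do better?

Three lines of work bear on these questions. The first shows that stationary equilibria of Markov games are PPAD-hard to approximate within a small constant [4, 5]. Hansen and Nie [6] obtain the constant $5.9\cdot10^{-4}$ when the equilibrium condition must hold at every state. For a fixed initial distribution, the constant in [4] relies on the PCP-for-PPAD conjecture, of which [7] reports a proof. The second line concerns normal-form games. There one can efficiently attain factor $2$ for two players [8] and additive error $1-1/n$ for $n$ players [9, 10], and the latter bound is not optimal [11]. Hardness is known for large errors under an exponential time hypothesis for PPAD [12], and a tight threshold is known for two-action graphical games with many players [13]. The normal-form algorithms mix strategies in a way that stationary policies cannot reproduce once the opponents change. The third line studies convex Markov games, whose utilities can express fairness. Stationary equilibria exist in these games [14], but convergence guarantees need special structure, such as common interest [15].

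To our knowledge, no nontrivial polynomial-time approximation guarantee was known for stationary equilibria of arbitrary general-sum Markov games. We make three contributions.

1. We show that proportional fairness gives factor $n$ and additive error $1-1/n$, and that these values can be approached in polynomial time (Theorems 3.3 and 3.4).
2. We prove matching PPAD-hardness for every $n\ge2$ in games with fair utilities (Theorem 4.1). This is the main result.
3. For ordinary Markov games, we show that $n$ is the smallest factor compatible with fair outcomes, and that it is within a factor two of the computational limit (Theorem 4.5).

## 2 Preliminaries

We first define the games, then the shared objective and the notion of stability.

### 2.1 Notations

A Markov game has $n\ge2$ agents, a finite state set $\mathcal S$, finite action sets, a transition kernel $P$, an initial distribution $\rho_0$ and a discount factor $\gamma\in[0,1)$. A joint policy $\vec\pi=(\pi^1,\dots,\pi^n)$ is stationary, and the agents randomize independently. Its occupancy measures are
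$$\mu_{\vec\pi}(s,\vec a)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,\vec a_t=\vec a),\qquad d_{\vec\pi}(s)=\sum_{\vec a}\mu_{\vec\pi}(s,\vec a).$$
In computational statements, all data are explicit tables of rationals written in binary.

### 2.2 Markov Games with Fair Utilities

Agent $i$ has $m_i\ge1$ nonnegative reward functions $r_{i,\ell}$, for example one for each user that it serves. Their returns are $V_{i,\ell}=\langle r_{i,\ell},\mu_{\vec\pi}\rangle$.

**Definition 2.1.** For $\beta\in[0,\infty]$, the utilities of a *$\beta$-fair game* are
$$u_i(\vec\pi)=\Big(\frac1{m_i}\sum_{\ell}V_{i,\ell}^{\,1-\beta}\Big)^{1/(1-\beta)},$$
extended by continuity to zero returns. This is the geometric mean for $\beta=1$ and the minimum for $\beta=\infty$. A game is *ordinary* if every $m_i=1$.

Ordinary games are the usual general-sum Markov games with nonnegative rewards, and they are $\beta$-fair for every $\beta$. As a function of $\mu$, each $u_i$ is nonnegative, nondecreasing, concave and positively homogeneous. Thus $\beta$-fair games are convex Markov games and have exact stationary equilibria [14].

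### 2.3 Fair Objective and Stability

Let $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and let $U_1=\ln$. For a small constant $\nu\ge0$, the shared objective is
$$J_\alpha(\vec\pi)=\sum_{i=1}^nU_\alpha\big(\nu+u_i(\vec\pi)\big).$$
So $\alpha$ governs fairness between agents, while $\beta$ governs fairness between the returns of one agent. The case $\alpha=1$ is proportional fairness [16]. An *equilibrium of $J_\alpha$* is a policy at which no agent can increase $J_\alpha$ alone.

For an ordinary game with one initial state, $J_\alpha$ is the objective of [1]. With several initial states, [1] records the initial state as a context, so its objective splits into one such problem per initial state.

**Definition 2.2.** Let $B_i(\vec\pi)=\max_{\pi'^i}u_i(\pi'^i,\vec\pi^{-i})$. The policy $\vec\pi$ is *$c$-stable* if $B_i\le c\,u_i$ for every $i$. When utilities lie in $[0,1]$, it is an *$\varepsilon$-Nash equilibrium* if $B_i-u_i\le\varepsilon$ for every $i$.

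With utilities in $[0,1]$, a $c$-stable policy is a $(1-1/c)$-Nash equilibrium. History-dependent deviations do not increase $B_i$, since they generate no new occupancy measures [18].

## 3 Sequential Learning with the Proportional-Fair Objective

In this section, we turn a large selfish gain into an improvement of $J_1$ and analyze the resulting procedure. The underlying inequality is a unilateral form of the classical optimality condition for proportional fairness [16, 17].

### 3.1 The Update

Suppose that $\vec\pi'$ differs from $\vec\pi$ only for agent $i$. For $\tau\in[0,1]$, let $\vec\pi_\tau$ replace $\pi^i$ by
$$\pi^i_\tau(\cdot|s)=\frac{(1-\tau)\,d_{\vec\pi}(s)\,\pi^i(\cdot|s)+\tau\, d_{\vec\pi'}(s)\,\pi'^i(\cdot|s)}{(1-\tau)\,d_{\vec\pi}(s)+\tau\, d_{\vec\pi'}(s)},\tag{1}$$
keeping $\pi^i(\cdot|s)$ where the denominator vanishes. The following fact is standard for a single agent [18].

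**Lemma 3.1.** $\mu_{\vec\pi_\tau}=(1-\tau)\mu_{\vec\pi}+\tau\mu_{\vec\pi'}$.

The proof is in Appendix B.1. Update (1) is a conservative policy iteration step [19] with a state-dependent step size. It acts as a trust region, because every agent keeps at least a fraction $1-\tau$ of its utility.

**Lemma 3.2.** Let $\varepsilon\in(0,1]$ and $\tau=\varepsilon/((1+\varepsilon)n-1)$. If $J_1(\vec\pi)$ is finite and
$$\nu+u_i(\vec\pi')\ge(1+\varepsilon)\,n\,\big(\nu+u_i(\vec\pi)\big),\tag{2}$$
then $J_1(\vec\pi_\tau)\ge J_1(\vec\pi)+\varepsilon^2/8$.

The proof is in Appendix B.2. The gain does not depend on the discount factor, the number of states or the reward scale. This leads to the following procedure.

**Algorithm 1: Sequential proportional-fair improvement**

1. Start from the uniform joint policy.
2. For each agent $i$ in turn:
   - find a deviation $\vec\pi'$ of agent $i$ with $\nu+u_i(\vec\pi')\ge(\nu+B_i)/(1+\varepsilon)$;
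   - if (2) holds, replace $\vec\pi$ by $\vec\pi_\tau$, with $\tau$ as in Lemma 3.2.
3. Repeat step 2 until a full pass makes no update.

### 3.2 Theoretical Analysis

We first identify the fair objectives that control selfish deviations.

**Theorem 3.3.**

1. In every $\beta$-fair game and for every $\nu>0$, every equilibrium of $J_1$ satisfies $\nu+B_i\le n(\nu+u_i)$ for all $i$.
2. Let $\alpha\in[0,\infty)\setminus\{1\}$ and $c\ge1$. There is an ordinary two-agent game in which, for all small $\nu>0$, the unique equilibrium of $J_\alpha$ is not $c$-stable.

The proof is in Appendix B.3. Since (1) is a statewise convex combination, the first statement also holds when policies and deviations are restricted to the soft policy class of [1]. It therefore applies to the limit equilibria of [1] at $\alpha=1$, separately for each initial state.

**Theorem 3.4.**

1. If $\nu>0$ and utilities lie in $[0,1]$, Algorithm 1 increases $J_1$ monotonically and makes at most $8n\varepsilon^{-2}\ln(1+1/\nu)$ updates. Its output satisfies $\nu+B_i\le(1+\varepsilon)^2n(\nu+u_i)$ for all $i$.
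2. Fix $\beta\in[0,\infty]$, rational or infinite. An $(n+\varepsilon)$-stable policy of a $\beta$-fair game can be computed in time polynomial in the input length and $1/\varepsilon$. If utilities lie in $[0,1]$, it is a $(1-1/n+\varepsilon)$-Nash equilibrium.

The proof is in Appendix B.4. No assumption on state coverage or mixing is needed.

## 4 Hard Games and Results

We now show that no efficient algorithm improves on Theorem 3.4, whether or not it uses a shared objective.

### 4.1 The Sharp Threshold

**Theorem 4.1.** Fix $n\ge2$ and $\varepsilon\in(0,1/2)$.

1. For every fixed $\beta\in(1,\infty]$, computing an $(n-\varepsilon)$-stable policy of an $n$-agent $\beta$-fair game is PPAD-hard.
2. For $\beta=\infty$ and utilities in $[0,1]$, computing a $(1-1/n-\varepsilon)$-Nash equilibrium is PPAD-hard.

Two actions per agent suffice. For $\beta=\infty$, the discount factor depends only on $n$ and $\varepsilon$.

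The proof is in Appendix C.4. For $\beta=\infty$, we build a tournament in which every agent can always obtain nearly $1$ by deviating. Yet the utilities sum to barely more than $1$ unless the policy encodes the solution of a hard problem. Comparing a small total payoff with large deviation payoffs is an idea from [8], also used in [12].

### 4.2 The Tournament

We reduce from Pure-Circuit, which is PPAD-complete [13]. An instance has $N$ nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes and satisfies every gate:

- $\mathrm{NOR}(v,v'\to w)$: if both inputs are $0$, then $w=1$. If either input is $1$, then $w=0$.
- $\mathrm{PURIFY}(v\to w,w')$: at least one output lies in $\{0,1\}$. If $v\in\{0,1\}$, both outputs equal $v$.

**Parameters.** The rationals $0<\theta\le\eta\le1/(2n)$ are chosen in Appendix C.4. Put $K=2/(\eta\theta)$, and take a rational $\gamma<1$ with
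$$M:=\frac1{1-\gamma^2}\ \ge\ \frac{2K}{\eta\theta^2}.$$

**States.** The game is a tree of *arenas*. Each arena has an entry state, a round $k\in\{2,\dots,n+1\}$ and a *champion* $h<k$. Play starts at the entry of the root, which has round $2$ and champion $1$. An arena of round $n+1$ is a leaf, and its entry leads to an absorbing state without rewards.

In any other arena, the entry leads to one of $N$ states $s_w$, uniformly over the circuit nodes $w$. At $s_w$, the champion plays a bit $a_1$ and the *challenger*, agent $k$, plays a bit $a_2$. No other agent has a choice. If $a_1=a_2$, the state is repeated with probability $\gamma$. In every other case, play enters the child arena $(w,a,j)$, where $a=(a_1,a_2)$ and $j$ is uniform in $\{h,k\}$. This child has round $k+1$ and champion $j$.

**Shares and signals.** Let $x,y$ be the two mixed actions at $s_w$. Put $m(a)=1/M$ if $a_1=a_2$, and $m(a)=1$ otherwise. The *share* of outcome $a$ is
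$$e_w(a)=\frac{x_{a_1}y_{a_2}\,m(a)}{Z},\qquad Z=\sum_{a}x_{a_1}y_{a_2}\,m(a).$$
Since the agents randomize independently,
$$e_w(0,0)\,e_w(1,1)=M^{-2}\,e_w(0,1)\,e_w(1,0)\le M^{-2}.\tag{3}$$
Each non-leaf arena *decodes* to an assignment: $w$ has value $b$ if $e_w(b,b)>\theta$, and value $\bot$ if neither bit qualifies. This is well defined by (3), since $M\ge1/\theta$. For $t\in\{-1,0,1\}$, define the *signals*
$$S^1_t(v)=\frac{2M}{\eta K^{t}}\,e_v(1,1),\qquad S^0_t(v)=\frac{2MK^t}{\eta}\,e_v(0,0).$$

**Tests.** A *test* $(w,b,X)$ asks the two agents to play $b$ at $s_w$. The demand is waived when the quantity $X$ is large. Each non-leaf arena has the following tests.

- For $\mathrm{NOR}(v,v'\to w)$: the tests $\big(w,1,S_0^1(v)+S_0^1(v')\big)$, $\big(w,0,S^0_0(v)\big)$ and $\big(w,0,S_0^0(v')\big)$.
- For $\mathrm{PURIFY}(v\to w,w')$ and $b\in\{0,1\}$: the tests $\big(w,b,S^{1-b}_{-1}(v)\big)$ and $\big(w',b,S_1^{1-b}(v)\big)$.

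**Audits.** A leaf has a single, empty *audit*. An audit $\sigma$ of any other arena consists of a test $(w,b,X)$ and, for each outcome $a\ne(b,b)$, an audit $\sigma_a$ of the child $(w,a,j)$. Here $j$ is the challenger if $a=(1-b,b)$, and the champion otherwise. So an agent advances whenever it alone meets the demand.

An audit defines a common payoff $C_\sigma$ and private payoffs $W_{i,\sigma}$. At a leaf, $C_\sigma=0$ and $W_{i,\sigma}=\mathbf 1\{i=h\}$. Elsewhere,
$$C_\sigma=X+e_w(b,b)+\sum_{a\ne(b,b)}e_w(a)\,C_{\sigma_a},\qquad W_{i,\sigma}=\sum_{a\ne(b,b)}e_w(a)\,W_{i,\sigma_a}.\tag{4}$$
By induction, $\sum_iW_{i,\sigma}\le1$. The next three lemmas concern audits of the root.

**Lemma 4.2.** For fixed $n$, the numbers of states and audits are polynomial in $N$. Each $C_\sigma$ and $W_{i,\sigma}$ is the return of a nonnegative reward function, computable in time polynomial in $N$ and the bit length of the parameters.

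**Lemma 4.3.** If no arena decodes to a solution under $\vec\pi$, then some audit has $C_\sigma\le3n\theta$.

**Lemma 4.4.** For every $\vec\pi$ and $i$, agent $i$ has a single deviation whose payoffs $C',W'$ satisfy, for all audits $\sigma$,
$$C'_\sigma+W'_{i,\sigma}\ge1-n\eta\qquad\text{and}\qquad C'_\sigma\ge\eta^nC_\sigma.$$

The proofs are in Appendices C.1–C.3. For $\beta=\infty$, the utility of agent $i$ will be $\min\{1,\min_\sigma(C_\sigma+W_{i,\sigma})\}$, so Lemmas 4.3 and 4.4 give the two sides of the gap.

### 4.3 Ordinary Markov Games

The tournament gives each agent several reward functions. With only one, the following statements hold.

**Theorem 4.5.** Consider ordinary games with utilities in $[0,1]$.

1. For all $n\ge2$, $1\le c<n$ and $\zeta>0$, there is a game in which some policy gives every agent at least $(1-\zeta)/n$, but every $c$-stable policy gives some agent at most $\zeta$.
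2. For fixed $n\ge3$, computing a $c$-stable policy is PPAD-hard for every constant $1\le c<n/2$. Computing an $\varepsilon$-Nash equilibrium is PPAD-hard for every constant $0<\varepsilon<1-2/n$.

The proof is in Appendix C.5. The first game is a tragedy of the commons. It shows that no method, efficient or not, can guarantee a factor below $n$ together with a fixed positive fraction of the optimal product $\prod_iu_i$. The second reduction amplifies the kibitzer construction of Borgs et al. [20], which Foster, Golowich and Kakade [21] brought to Markov games.

## 5 Discussions and Limitations

The exact computational threshold is proved for $\beta>1$. For ordinary games and for $\beta\le1$, we only place it between $n/2$ and $n$, which gives no lower bound when $n=2$. The degree of the polynomial in the tournament reduction grows with $n$.

As in [1], rewards must be nonnegative and states fully observed. Our guarantees concern stationary policies and a given initial distribution. Algorithm 1 assumes a known model, and we have not analyzed it with estimated occupancy measures.

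## 6 Conclusion

Proportional fairness bounds what a self-interested agent can gain by leaving the cooperative policy, and it is the only $\alpha$-fair objective that does so. The resulting factor $n$ can be approached in polynomial time. With max-min utilities, factor $n$ and additive error $1-1/n$ are the exact thresholds between polynomial time and PPAD-hardness, for every number of agents. The threshold for ordinary Markov games remains open.

## A Preliminaries

### A.1 Previous Results

Besides the hardness of Pure-Circuit, we use three facts.

- Finding a $1/N$-Nash equilibrium of an $N\times N$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [22].
- An efficiently evaluable concave function can be maximized over a rational polytope to additive error $2^{-L}$, in time polynomial in $L$ and the description length [23].
- (Azuma–Hoeffding.) If $T$ adapted increments lie in $[-1,1]$ and have conditional means at most $m$, their sum is at least $mT+\lambda$ with probability at most $e^{-\lambda^2/2T}$, for every $\lambda>0$.

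### A.2 A Rounding Lemma

**Lemma A.1.** Let $\zeta\in(0,1)$. If $\vec\pi'(\vec a|s)\ge(1-\zeta)\vec\pi(\vec a|s)$ for all $s,\vec a$, then
$$\mu_{\vec\pi'}\ge\Big(1-\frac{\zeta|\mathcal S|}{1-\gamma}\Big)\mu_{\vec\pi}.$$

*Proof.* The probability of a trajectory through time $t$ is multiplied by at least $(1-\zeta)^{t+1}\ge1-(t+1)\zeta$. With $G=(I-\gamma P_{\vec\pi})^{-1}$, it therefore suffices to show that
$$\sum_t(t+1)\gamma^t\,\mathbb P_{\vec\pi}(s_t=s)=\sum_xd_{\vec\pi}(x)\,G(x,s)\le\frac{|\mathcal S|}{1-\gamma}\,d_{\vec\pi}(s).$$
The equality is the expansion of $\rho_0G^2$. Let $g(x)=\mathbb E\,\gamma^{T_x}$, where $T_x$ is the hitting time of $x$. Then $d_{\vec\pi}(x)=g(x)G(x,x)\le g(x)/(1-\gamma)$. Also $g(x)G(x,s)\le d_{\vec\pi}(s)$, since the left side counts only visits to $s$ from time $T_x$ onward. Summing over $x$ gives the inequality. ∎

## B Sequential Learning with the Proportional-Fair Objective

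### B.1 Proof of Lemma 3.1

Let $\bar\mu=(1-\tau)\mu_{\vec\pi}+\tau\mu_{\vec\pi'}$, with state marginal $\bar d$. The other agents act identically under both policies, so (1) gives $\bar\mu(s,\vec a)=\bar d(s)\,\vec\pi_\tau(\vec a|s)$. The flow equations
$$d(s')=\rho_0(s')+\gamma\sum_{s,\vec a}\mu(s,\vec a)P(s'|s,\vec a)$$
hold for both policies, hence for $(\bar d,\bar\mu)$. Thus $\bar d=\rho_0+\gamma\bar dP_{\vec\pi_\tau}$, and the unique solution of this system is $d_{\vec\pi_\tau}$. ∎

### B.2 Proof of Lemma 3.2

By Lemma 3.1, concavity and (2), the quantity $\nu+u_i$ is multiplied by at least $1-\tau+\tau(1+\varepsilon)n=1+\varepsilon$. By concavity and nonnegativity, every other $\nu+u_j$ is multiplied by at least $1-\tau$. Moreover,
$$\ln(1-\tau)\ge-\frac{\tau}{1-\tau}=-\frac{\varepsilon}{(1+\varepsilon)(n-1)}.$$
So $J_1$ increases by at least
$$\ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}=\int_0^\varepsilon\frac{x\,dx}{(1+x)^2}\ge\frac{\varepsilon^2}8.\qquad∎$$

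### B.3 Proof of Theorem 3.3

**I.** If $\nu+B_i>n(\nu+u_i)$, a best response satisfies (2) for some $\varepsilon\in(0,1]$. By Lemma 3.2, agent $i$ can then increase $J_1$ alone.

**II.** Take one state and $\gamma=0$. Agent 2 has one action. Agent 1 has two, with reward vectors $(1,z)$ and $(1+c,0)$. Since $\alpha\ne1$, we can choose $z>0$ with $z^{1-\alpha}>c$. The objective $J_\alpha$ is concave in the probability of the second action, and its derivative at zero is
$$c(\nu+1)^{-\alpha}-z(\nu+z)^{-\alpha}.$$
This is negative for small $\nu$. The unique equilibrium therefore plays the first action, where $u_1=1$ and $B_1=1+c$. ∎

### B.4 Proof of Theorem 3.4

**I.** The range of $J_1$ has length at most $n\ln(1+1/\nu)$, and each update gains at least $\varepsilon^2/8$. In the last pass, (2) fails for every agent, which gives the stated bound.

**II.** We run Algorithm 1 with $\nu=0$ and control the bit lengths. Below, $\mathrm{poly}$ denotes a polynomial in the input length.

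*Step 1 (range of the objective).* Let $\vec\pi_0$ be uniform. A state-action pair with positive occupancy under some policy has occupancy at least $2^{-\mathrm{poly}}$ under $\vec\pi_0$, as a shortest path to it shows. Hence $\mu_{\vec\pi}\le2^{\mathrm{poly}}\mu_{\vec\pi_0}$ and $u_i(\vec\pi)\le2^{\mathrm{poly}}u_i(\vec\pi_0)$ for every $\vec\pi$.

An agent with $u_i(\vec\pi_0)=0$ therefore always has $B_i=u_i=0$. We omit such agents from $J_1$ and from the loop, which leaves Lemma 3.2 valid. The others have $2^{-\mathrm{poly}}\le u_i(\vec\pi_0)\le2^{\mathrm{poly}}$. Thus $J_1$ can increase by at most $\mathrm{poly}$, and these utilities stay above $2^{-\mathrm{poly}}$ as long as $J_1\ge J_1(\vec\pi_0)$.

*Step 2 (rounding).* Put $\zeta=\varepsilon^2(1-\gamma)/(32n|\mathcal S|)$ and $D=\lceil A/\zeta\rceil$, where $A$ is the largest number of actions. After each update, round the entries of $(1-\zeta)\pi^i_\tau(\cdot|s)$ up to multiples of $1/D$. They sum to at most $1$, and we give the remaining mass to any action.

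By Lemma A.1, monotonicity and homogeneity, this lowers $J_1$ by at most $\varepsilon^2/16$. Every update therefore still gains $\varepsilon^2/16$. There are polynomially many updates, and all iterates have polynomial bit length.

*Step 3 (best responses).* For fixed $\vec\pi^{-i}$, the attainable occupancy measures form a rational polytope, given by the flow equations of agent $i$. The utility $u_i$ is concave on it, with maximum at least $2^{-\mathrm{poly}}$. So a $(1+\varepsilon)$-approximate best response can be computed in polynomial time.

We test (2) using a rational lower estimate of $u_i(\vec\pi')/u_i(\vec\pi)$ that is accurate within a factor $1+\varepsilon$. Every update then satisfies (2), and the output is $(1+\varepsilon)^3n$-stable. Replacing $\varepsilon$ by $\varepsilon/(7n)$ gives factor $n+\varepsilon$. Finally, $1-1/(n+\varepsilon)\le1-1/n+\varepsilon$. ∎

## C Hard Games

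### C.1 Proof of Lemma 4.2

The tree has depth $n-1$. Each non-leaf arena has $8N$ children and at most $3N$ tests. An audit selects fewer than $3^n$ tests, so there are at most $(3N)^{3^n}$ audits.

Consider an arena whose entry has occupancy $f$, and let $p$ be the probability that the two bits agree at $s_w$. Then $Z=1-p+p/M=1-\gamma^2p$. The flow equation $d(s_w)=\gamma f/N+\gamma^2p\,d(s_w)$ gives $d(s_w)=\gamma f/(NZ)$.

Let $\chi(a)$ be the probability of leaving $s_w$ after outcome $a$, so $\chi(a)=1-\gamma$ if $a_1=a_2$ and $\chi(a)=1$ otherwise. The entry of the child $(w,a,j)$ has occupancy $f'=\gamma\chi(a)\mu(s_w,a)/2$. Hence
$$f\,e_w(a)=\frac{N\,m(a)}{\gamma}\,\mu(s_w,a)=\frac{2N\,m(a)}{\gamma^2\chi(a)}\,f'.\tag{5}$$

Multiply (4) by $f$. The first equality in (5) makes $fX$ and $fe_w(b,b)$ nonnegative linear functions of $\mu$. The second turns the remaining terms into constant multiples of $f'C_{\sigma_a}$ and $f'W_{i,\sigma_a}$. By induction from the leaves, $fC_\sigma$ and $fW_{i,\sigma}$ are linear in $\mu$, with explicit nonnegative rational coefficients. At the root, $f=1$. ∎

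### C.2 Proof of Lemma 4.3

Say that a test $(w,b,X)$ *fails* if $X\le2\theta$ and $e_w(b,b)\le\theta$. Suppose that no test fails in some non-leaf arena. Then every test with $X\le2\theta$ forces $w$ to decode to $b$. We claim that the arena decodes to a solution.

If a node $v$ decodes to $b$, then (3) gives, for every $t$,
$$S_t^{1-b}(v)\le\frac{2MK}{\eta}\cdot\frac1{M^2\theta}\le\theta.\tag{6}$$

*NOR gates.* If both inputs decode to $0$, the test demanding $1$ has $X\le2\theta$ by (6). If an input decodes to $1$, one of the tests demanding $0$ has $X\le\theta$. So the gate is satisfied.

*PURIFY gates.* If $v$ decodes to $b$, then (6) forces both outputs to decode to $b$. Whatever the value of $v$, (3) also gives
$$S^0_{-1}(v)\,S^1_1(v)\le\frac4{\eta^2K^2}=\theta^2.$$
One of these two signals is at most $\theta$, so $w$ decodes to $1$ or $w'$ decodes to $0$. This proves the claim.

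Under the hypothesis of the lemma, every non-leaf arena therefore has a failing test. Choose such a test at each arena of the audit. By (4), each of the $n-1$ rounds adds at most $3\theta$ to $C_\sigma$. ∎

### C.3 Proof of Lemma 4.4

We define the deviation in every non-leaf arena where $i$ is the champion or the challenger. Shares in the other arenas do not change.

**Step 1 (controlling the shares).** Let $y$ be the opponent's mixed action at $s_v$, and put $Z_b=y_b/M+y_{1-b}>0$. Let $\lambda_b$ be the total share of the outcomes in which $i$ plays $b$. Agent $i$ can realize any probability vector $(\lambda_0,\lambda_1)$, by playing $b$ with probability proportional to $\lambda_b/Z_b$. The split of $\lambda_b$ between the opponent's two bits depends only on $y$. In particular,
$$e_v(b,b)=\lambda_b\,\frac{y_b}{y_b+My_{1-b}}.$$
Our deviation will have $\lambda_0,\lambda_1\ge\eta$ at every node. Thus $e'_v(a)\ge\eta\,e_v(a)$ for all $v$ and $a$. Induction in (4) gives $C'_\sigma\ge\eta^nC_\sigma$.

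**Step 2 (creating signals).** Put $z_t(v)=1$ if $y_1\ge K^ty_0$ at $s_v$, and $z_t(v)=0$ otherwise. These bits depend only on the opponent. We use $M\ge K$.

- If $z_t(v)=1$, then $e'_v(1,1)\ge\eta/(1+MK^{-t})\ge\eta K^t/(2M)$.
- If $z_t(v)=0$, then $e'_v(0,0)\ge\eta/(1+MK^t)\ge\eta/(2MK^t)$.

After the deviation, we therefore have
$$S_t^{\,z_t(v)}(v)\ge1\quad\text{for all }v,t.\tag{7}$$

**Step 3 (choosing the bits).** For a NOR gate, let $b_w$ be the NOR of $z_0(v)$ and $z_0(v')$. For a PURIFY gate, let $b_w=z_{-1}(v)$ and $b_{w'}=z_1(v)$. At each $s_w$, agent $i$ chooses $\lambda_{b_w}=1-\eta$.

Every test $(w,1-b_w,X)$ now has $X\ge1$. For a PURIFY output, this is exactly (7). For a NOR output with $b_w=1$, both $S_0^0(v)$ and $S^0_0(v')$ are at least $1$. For a NOR output with $b_w=0$, one of $S^1_0(v)$ and $S_0^1(v')$ is at least $1$.

**Step 4 (induction).** Call $i$ *alive* in an arena of round $k$ if it is the champion or $i\ge k$. We claim that every audit of such an arena has
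$$C'_\sigma+W'_{i,\sigma}\ge(1-\eta)^{n+1-k}.$$
At a leaf, an alive agent is the champion, so the claim holds. Otherwise, let $(w,b,X)$ be the first test of $\sigma$.

- If $i>k$, then $i$ is alive in every child. The shares sum to one, so the claim follows from (4).
- If $i$ plays in this arena and $b\ne b_w$, then $C'_\sigma\ge X\ge1$.
- If $i$ plays in this arena and $b=b_w$, the two outcomes in which $i$ plays $b$ have total share $1-\eta$. The outcome $(b,b)$ contributes its full share. For the other, the audit selects a child whose champion is $i$, and the induction hypothesis applies.

Every agent is alive at the root, and $(1-\eta)^{n-1}\ge1-n\eta$. ∎

### C.4 Proof of Theorem 4.1

Given a policy, we can decode every arena and check the assignments in polynomial time. So it suffices to show that a policy violates the required guarantee whenever no arena decodes to a solution. Fix such a policy, and let $\sigma^*$ be the audit from Lemma 4.3.

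**I. The case $\beta=\infty$.** Take $\theta=\eta$. Agent $i$ has the return $C_\sigma+W_{i,\sigma}$ for each audit $\sigma$, and one constant return $1$, paid at the initial state. By Lemma 4.2, this is an $\infty$-fair game of polynomial size, and its utilities lie in $[0,1]$. Evaluating at $\sigma^*$ gives
$$\sum_iu_i\le nC_{\sigma^*}+\sum_iW_{i,\sigma^*}\le1+3n^2\eta.$$
So some agent has $u_i\le1/n+3n\eta$, whereas $B_i\ge1-n\eta$ by Lemma 4.4. For $\eta$ small in terms of $n$ and $\varepsilon$, both $B_i>(n-\varepsilon)u_i$ and $B_i-u_i>1-1/n-\varepsilon$. The discount factor depends only on $\eta$.

**II. The case $1<\beta<\infty$.** Here the returns with a small common payoff must dominate the power mean. We achieve this by repeating each audit at many scales. Let $q=\beta-1$, and let $Q$ be the number of audits, which does not depend on $\theta$. Put
$$\Gamma=\frac{\eta^{-(n+1)q}}{1-2^{-q}},\qquad R=Q\lceil\Gamma/\eta\rceil,\qquad\theta=\frac{\eta\,2^{-R}}{3n}.$$
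Agent $i$ has the returns
$$V_{i,\sigma,r}=2^rC_\sigma+W_{i,\sigma},\qquad0\le r<R.$$
For constant $\eta$, this game has polynomial bit length. Let $L=\{(\sigma,r):2^rC_\sigma\le\eta\}$. It contains $(\sigma^*,r)$ for every $r$, so $|L|\ge R$.

On $L$ we have $\sum_iV_{i,\sigma,r}\le1+n\eta$. By convexity of $x\mapsto x^{-q}$ and averaging over the agents, some agent $i$ satisfies
$$\sum_{\sigma,r}V_{i,\sigma,r}^{-q}\ge|L|\Big(\frac n{1+n\eta}\Big)^{q},\tag{8}$$
where $0^{-q}=\infty$.

Let this agent deviate as in Lemma 4.4. All its new returns are at least $1-n\eta$, so $B_i>0$. They also satisfy $V'_{i,\sigma,r}\ge\eta^n2^rC_\sigma$. For fixed $\sigma$ and pairs outside $L$, these lower bounds exceed $\eta^{n+1}$ and double with $r$. Those pairs therefore contribute at most $\Gamma$ to $\sum_r(V'_{i,\sigma,r})^{-q}$. Hence
$$\sum_{\sigma,r}(V'_{i,\sigma,r})^{-q}\le|L|(1-n\eta)^{-q}+Q\Gamma\le|L|\big((1-n\eta)^{-q}+\eta\big).\tag{9}$$
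Dividing (9) by (8) gives
$$\frac{u_i}{B_i}\le\frac{1+n\eta}{n}\big((1-n\eta)^{-q}+\eta\big)^{1/q}.$$
The right side tends to $1/n$ as $\eta\to0$. For a small enough constant $\eta$, the policy is not $(n-\varepsilon)$-stable. ∎

### C.5 Proof of Theorem 4.5

**I. The commons.** Choose $\lambda\in(0,1)$ and $\Lambda>1$ with $\kappa:=c(1/n+1/\Lambda)/\lambda<1$. Then choose an integer $m$ with $\lambda^m\le(1-\kappa)\zeta$.

There is one active state, where agent $i$ picks a speed $a_i\in\{0,\dots,m\}$. It takes the resource with probability $\Lambda^{a_i-m}/n$, and these $n$ events are disjoint. Taking the resource pays $\lambda^{a_i}$ to that agent and ends the game. Otherwise the state is repeated.

Put $P_i=\mathbb E[\Lambda^{a_i-m}]/n$ and $Z=1-\gamma+\gamma\sum_jP_j$, so that $Z\ge\sum_jP_j$. Then
$$u_i=\frac{\mathbb E[\lambda^{a_i}\Lambda^{a_i-m}]}{nZ}\in[0,1].$$
If all agents use speed $0$, then $u_i\to1/n$ as $\gamma\to1$. Fix $\gamma$ so that this utility is at least $(1-\zeta)/n$.

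Now take a $c$-stable policy and an agent with $P_i\le Z/n$. Let $A$ be the part of $u_i$ earned at speeds below $m$, so that $u_i\le A+\lambda^m$. Suppose the agent raises each of these speeds by one. Their contribution to the numerator is multiplied by $\lambda\Lambda$, and $Z$ grows to at most $Z+\Lambda P_i\le\Lambda Z(1/n+1/\Lambda)$. Hence
$$c\,u_i\ge B_i\ge\frac{\lambda A}{1/n+1/\Lambda}.$$
This gives $A\le\kappa u_i$, and so $u_i\le\lambda^m/(1-\kappa)\le\zeta$.

**II. Hardness.** Let $(G_1,G_2)$ be an $N\times N$ bimatrix game with payoffs in $[0,1]$. Put $\delta=1/N$, fix a small constant $\eta>0$, and let $T=\lceil32\delta^{-2}\ln(n/\eta)\rceil$.

The Markov game has rounds $k=3,\dots,n$, each of $T$ steps. A round starts with two survivors, initially agents 1 and 2. They take the two roles of the bimatrix game, and each has a counter set to zero. At each step, the survivors play a pair $a$ while agent $k$ simultaneously names a role $p$ and an action $b$. The counter of $p$ receives a $\pm1$ increment with mean $G_p(b,a_{-p})-G_p(a)$.

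At the end of the round, agent $k$ replaces the first survivor whose counter is at least $\delta T/4$. If there is none, agent $k$ is eliminated. The two final survivors receive reward $1$ once. The state records the round, the survivors, the step and the counters, so the game has polynomial size. Choose $\gamma$ with $\gamma^{nT}\ge1-\eta$. Every policy has $\sum_iu_i\le2$.

Suppose that the survivors' mixed actions form a $\delta$-Nash equilibrium of $(G_1,G_2)$ at no state. Then any agent can deviate as follows.

- As a survivor, it best responds in the bimatrix game to the other survivor's current mixed action. Its increments have nonpositive conditional means. So it is replaced with probability at most $e^{-\delta^2T/32}$.
- As agent $k$, it names a role and an action that gain more than $\delta$ at the current state. The counters then sum to at least $\delta T/2$, except with probability at most $e^{-\delta^2T/8}$. When they do, one counter is at least $\delta T/4$ and the agent survives.

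By a union bound over the rounds, $B_i\ge(1-\eta)^2$ for every $i$, while some agent has $u_i\le2/n$. For small $\eta$, this violates both guarantees. A policy satisfying either guarantee therefore contains a $\delta$-Nash equilibrium of $(G_1,G_2)$, which we find by scanning the states. ∎
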